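# On the Minimal Fourier Degree of Symmetric Functions over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shpilka and Tal proved that a symmetric Boolean function of $k$ bits either depends only on the parity of its input or has a nonzero Fourier coefficient of degree between $1$ and $O(k^{0.525})$. We show that a theorem of this kind holds over an alphabet of size $q$ exactly when $q$ is prime. For every prime $q$ there is $c>0$ such that, for large $k$, every symmetric $f:\mathbb Z_q^k\to\{0,1\}$ either depends only on the letter counts modulo $q$ or has a nonzero Fourier coefficient of degree between $1$ and $k^{1-c}$. Consequently, symmetric $k$-juntas over every prime alphabet can be learned in time $n^{O(k^{1-c})}\cdot\mathrm{poly}(2^k,n,\log(1/\delta))$.

We also treat every distribution on the letters with rational probabilities. All nonconstant three-valued symmetric functions have minimal degree at most $k^{1-c}$ if and only if different sets of letters have different probabilities. In that statement the exponent cannot be smaller than $1-1/(q-1)$.

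## 1 Introduction

The low levels of the Fourier spectrum record what a few coordinates of the input reveal about the value of a function. Let $\mu$ be a distribution on an alphabet $[q]$ and let $w\sim\mu^k$. The *minimal degree* $\operatorname{mindeg}_\mu(f)$ of $f:[q]^k\to\mathbb R$ is the least size of a set $S$ for which $\mathbf E[f(w)\mid w_S]$ is not constant. Constant functions have infinite minimal degree. For uniform $\mu$ we omit the subscript. In that case $\operatorname{mindeg}(f)$ is the least positive degree of a nonzero Fourier coefficient of $f$ over $\mathbb Z_q^k$.

For symmetric Boolean functions of bits, parity is the only reason for a large minimal degree [KLM⁺09, ST10]. We ask whether this is a fact about symmetry or a fact about bits.

A symmetric function on $q$ letters is a function on the $(q-1)$-dimensional simplex of letter counts. The binary proofs rely on this simplex being an interval, and new examples do appear in higher dimension. Suppose that $q=rs$ with $r,s\ge2$, and write the letters as pairs $(y,z)\in\mathbb Z_r\times\mathbb Z_s$. For an arbitrary symmetric $g:\mathbb Z_s^k\to\mathbb Z_r$, the indicator function of
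$$y_1+\dots+y_k=g(z_1,\dots,z_k)\tag{1}$$
is symmetric and has minimal degree $k$. We prove that no such freedom exists when $q$ is prime.

**Learning juntas.** A symmetric $k$-junta is a Boolean-valued function of $n$ variables that depends on only $k$ of them and is symmetric in those. The task is to identify it from random labelled examples. Exhaustive search takes about $n^k$ steps. A bound $t$ on the minimal degree reduces this to about $n^t$, provided that the exceptional functions can be learned in some other way [MOS04]. The data in motivating applications, such as genetic data, are often neither binary nor uniformly distributed. Our results show how far this approach extends to such data.

### 1.1 Our results

**Theorem 1.1.** *For every prime $q$ there is $c>0$ such that the following holds for all sufficiently large $k$. Let $f:\mathbb Z_q^k\to\{0,1\}$ be symmetric and nonconstant. Then either $\operatorname{mindeg}(f)\le k^{1-c}$, or $\operatorname{mindeg}(f)=k$ and $f$ depends only on the letter counts modulo $q$.*

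For $q=3$ the proof shows that the exceptions are the functions of $w_1+\dots+w_k \bmod 3$. Taking $g$ in (1) to be a majority-type threshold function shows that the theorem fails for every composite $q$.

The next result holds over every alphabet. Call $\mu$ *rational* if its probabilities are positive rational numbers, and *dissociated* if different sets of letters have different probabilities.

**Theorem 1.2.** *For every $q\ge2$ there is $c>0$ such that the following holds for every rational $\mu$ on $[q]$ and all $k\ge k_0(\mu)$. Let $f$ be symmetric with $\operatorname{mindeg}_\mu(f)>k^{1-c}$.*

1. *If $f$ takes values in $\{0,1\}$, then $\mathbf Ef=\mu(J)$ for some $J\subseteq[q]$.*
2. *If $\mu$ is dissociated and $f$ takes integer values of absolute value at most $\exp(k^c)$, then $f$ is constant.*

For uniform bits, the first part concerns unbalanced functions, which were the main case in [ST10]. The second part is one half of a dichotomy.

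**Theorem 1.3.** *Let $\mu$ be rational, and let $D_\mu(k)$ be the largest minimal degree of a nonconstant symmetric $f:[q]^k\to\{-1,0,1\}$. If $\mu$ is not dissociated, then $D_\mu(k)=k$. If $\mu$ is dissociated, then for large $k$*
$$\Omega\big(k^{1-1/(q-1)}\big)\le D_\mu(k)\le k^{1-c}.$$

**Theorem 1.4.** *Fix a distribution $\mu$ that is either uniform on an alphabet of prime size, or rational and dissociated. Symmetric $k$-juntas on $n$ variables can be learned exactly from examples drawn from $\mu^n$, with failure probability $\delta$, in time $n^{O(k^{1-c})}\cdot\mathrm{poly}(2^k,n,\log(1/\delta))$.*

The constant $c=c(q)$ given by the proof is very small, and we have not computed it. For uniform bits the known exponents are better. We do not know whether the lower bound of Theorem 1.3 holds for two-valued functions.

### 1.2 Proof technique

As in earlier work, we start from the fact that fixing fewer than $\operatorname{mindeg}(f)$ variables does not change the bias of $f$. The argument of [ST10] reduces the resulting equations modulo primes close to $k$ and $k/2$. For $q\ge3$ these congruences see only a vanishing fraction of the simplex. We instead prove a structure theorem for all bounded integer solutions of the equations (Theorem 4.3). Its proof has three steps.

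First, we maximize a weight with a quadratic penalty to find a point in the support of the solution. On a large ball around this point, the solution satisfies an exact convolution equation with an exponentially decaying kernel. Integrality turns this equation into a short linear recurrence. Applying the recurrence erases the ball, and after few repetitions we have one short recurrence on the whole interior of the simplex.

Second, we replace this recurrence by a product of difference operators. Each factor singles out a component that is periodic in one direction.

Third, such a component solves a problem of the same kind in one dimension fewer, now with complex weights, so we can induct. The induction stops only when some letter probabilities, multiplied by roots of unity, sum to zero.

For dissociated $\mu$ there are no such sums. For the uniform distribution and prime $q$, every such sum other than the regular $q$-gon can be removed by an average whose denominator is coprime to $q$. Comparing denominators shows that the averaged function is still Boolean, so it equals the original function.

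### 1.3 Related work

Mossel, O'Donnell and Servedio [MOS04] bounded the minimal degree of a non-linear symmetric function of bits by $2k/3$. Kolountzakis et al. [KLM⁺09] obtained $O(k/\log k)$. Shpilka and Tal [ST10] obtained $O(k^{0.525})$, using the work of von zur Gathen and Roche [GR97] for balanced functions. Sun and Wang [SW26] recently improved the balanced case to $O(k^{1/3}\log^{2/3}k)$.

For general juntas over finite fields, Nanashima [Nan19] gave an algorithm running in time about $n^{0.8k}$. We know of no earlier bound of the form $o(k)$ for $q\ge3$, either on the minimal degree or on the learning exponent of symmetric functions.

Several of our tools come from elsewhere.

- The quadratic penalty is the doubling of variables used in the theory of viscosity solutions [CIL92].
- Obtaining a recurrence from a small integer determinant is the method of Borel, Pólya and Carlson. Sun and Wang [SW26] use it in one dimension, together with a pigeonhole argument like our Lemma 5.1.
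- Lemma 5.6 is a quantitative form of a theorem of Kari and Szabados [KS20], and uses their dilation argument.
- Lemma 4.5 is a special case of Mann's analysis of vanishing sums of roots of unity [Man65].

Minimal degree exactly $k$ amounts to a tiling equation on the simplex. In that extreme case, the role of primality parallels Szegedy's theorem on tiles of prime size [Sze98].

### 1.4 Organization

Section 2 fixes notation, and Section 3 derives Theorem 1.4. Section 4 states the structure theorem and deduces Theorems 1.1 and 1.2 from it. Section 5 proves the structure theorem, and Section 6 proves Theorem 1.3.

## 2 Preliminaries

Logarithms are natural, $|x|$ is the Euclidean norm, and $B(r)$ is the ball of radius $r$ about the origin. An identity holds *on* a subset of $\mathbb R^d$ if it holds at the lattice points of that set.

Let $A=\sum_uA_u\xi^u$ be a Laurent polynomial. Its *degree* is the largest $\ell_1$-norm of an exponent. We write $\mathcal N(A)$ for the convex hull of its exponents and $\mathrm{CT}(A)$ for its constant term. It acts on functions $G:\mathbb Z^d\to\mathbb C$ by
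$$(AG)(x)=\sum_uA_uG(x+u).$$

**Theorem 2.1** ([BHP01]). *If $y$ is sufficiently large, there is a prime between $y-y^{0.525}$ and $y$.*

**Theorem 2.2** ([DK98]). *If $\varphi$ is a complex Laurent polynomial and $0\in\mathcal N(\varphi)$, then $\mathrm{CT}(\varphi^a)\ne0$ for some $a\ge1$.*

We need a bound on $a$. It is derived in Appendix A.

**Lemma 2.3.** *Suppose that $\varphi$ in Theorem 2.2 has algebraic coefficients, $e$ variables and degree at most $H$, where $H\ge2$. Then one can take $a\le H^{C}$, with $C$ depending only on $e$.*

### 2.1 Representations of symmetric functions

Write $\mu(a)=m_a/M$, where the $m_a$ are positive integers with sum $M$. The *type* of a word is its vector of letter counts, and $\Delta_k$ is the set of types of words of length $k$. We identify a symmetric $f$ with the corresponding function $F$ on $\Delta_k$. The type of the one-letter word $a$ is denoted $\mathbf e_a$.

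Put $d=q-1$. Let $u_1,\dots,u_d$ be the unit vectors of $\mathbb Z^d$, and let $u_q=0$. Define
$$\ell=\sum_{a=1}^qm_a\xi^{u_a},\qquad \Pi=\mathcal N(\ell).$$

### 2.2 Small quantities

Fix $q$ and $\mu$, and put $W=k^c$. A quantity is *small* if it is at most $W^C$, and *large* if it lies between $k/W^C$ and $k$. Here $C$ depends only on $q$. In each statement below, the exponents $C$ in the conclusion are determined by $q$ and by the exponents in the hypothesis. They do not depend on $c$.

Only finitely many exponents occur in the proof. We choose $c=c(q)$ at the end so that every small quantity is at most $k^{0.01}$. We then take $k\ge k_0(\mu)$, so that in particular $M$ and $\log k$ are small. In Propositions 5.5 and 5.7 a statement is applied repeatedly to its own output, and there we check that the exponents do not grow.

Theorem 2.1 gives the following fact, because an interval as below contains at least $k^{0.4}$ primes.

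**Fact 2.4.** *Let $N$ be a nonzero integer with $\log|N|$ small. Every subinterval of $[1,4k]$ of large length contains a prime that does not divide $N$.*

A function on a lattice is *tame* if there are small $h$ and $\sigma$ such that its values lie in the ring generated by the $h$-th roots of unity, and all their Galois conjugates have absolute value at most $\exp(\sigma)$. A Laurent polynomial is tame if it has small degree and a tame coefficient function.

A *sign polynomial* is a nonzero Laurent polynomial of small degree with coefficients in $\{-1,0,1\}$. It has at most $k$ terms, so applying it to a tame function increases $\sigma$ by at most $\log k$.

Finally, an identity holds *inside* $X$ if, for some small $r$, it holds at every $x$ such that all lattice points of $x+B(r)$ belong to $X$.

## 3 Learning symmetric juntas

We prove Theorem 1.4 from Theorems 1.1 and 1.2, following the outline of [MOS04]. Let $t=\max(k_0,\lfloor k^{1-c}\rfloor)$, where $k_0$ is the threshold in those theorems.

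> **Algorithm 1.**
>
> 1. For each $S\subseteq[n]$ with $|S|\le t$, compute the function $y\mapsto\mathbf E[f\mid w_S=y]$. Mark every variable on which one of these functions depends.
> 2. If some variable is marked, read the truth table on the marked variables from further examples.
> 3. Otherwise, if $\mu$ is dissociated, output the label of one example as a constant. If $\mu$ is uniform, use Gaussian elimination to fit a polynomial of degree at most $q^3$ over $\mathbb F_q$ to further examples.

*Proof of Theorem 1.4.* Each expectation in Step 1 is a multiple of $M^{-k}$, and each conditioning event has probability at least $M^{-t}$. By Hoeffding's inequality and a union bound, rounding empirical averages computes all of them exactly within the stated time.

An irrelevant variable is never marked. If one relevant variable is marked, then by symmetry all of them are. Each row of the truth table has probability at least $M^{-k}$, so Step 2 succeeds.

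Suppose that nothing is marked. In the dissociated case $f$ is constant, by Theorem 1.2. In the uniform case $f$ depends only on the letter counts modulo $q$ of the relevant variables, by Theorem 1.1. Each count is a polynomial of degree $q-1$ over $\mathbb F_q$, so $f$ has degree at most $q^3$. Two different functions of this degree disagree on at least a $q^{-q^3}$ fraction of the inputs. Hence $O(n^{q^3}+\log(1/\delta))$ examples determine $f$. □

## 4 Fourier spectrum of symmetric functions

**Definition 4.1.** For $j\in\Delta_s$, the *$j$-fixing* of $F$ is the function $\nu\mapsto F(\nu+j)$ on $\Delta_{k-s}$. The *bias* of $F$ is $\beta=\mathbf Ef$. We call $F$ *$t$-null* if every fixing of at most $t$ variables has bias $\beta$. Equivalently, $\operatorname{mindeg}_\mu(f)>t$.

Explicitly, $F$ is $t$-null if for all $s\le t$ and $j\in\Delta_s$,
$$\sum_{\nu\in\Delta_{k-s}}\binom{k-s}{\nu_1,\dots,\nu_q}\prod_am_a^{\nu_a}\cdot F(\nu+j)=M^{k-s}\beta.\tag{2}$$

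Throughout this section $t=\lfloor k^{1-c}\rfloor$ and $\theta=\lfloor t/2q^2\rfloor$. A type is *interior* if all its counts are at least $\theta$.

Let $F$ be a $\theta$-null function of $k'$ variables, where $k-t\le k'\le k$. Put $\tau=\lfloor\theta/2q\rfloor$ and $m=k'-2q\tau$. The *lattice form* of $F$ is the function $G$ on $\mathbb Z^d$ whose value at $x$ is the value of $F$ at the type with first $d$ counts $x_1+\tau,\dots,x_d+\tau$. If there is no such type, we set $G(x)=0$. Equation (2) gives
$$\ell^mG=M^m\beta\quad\text{on }[-\tau,\tau]^d.\tag{3}$$
Write
$$\Omega(r)=m\Pi+[-r,r]^d.$$
Interior types correspond to points of $\Omega(0)$. We use the same construction over sub-alphabets, keeping the value of $\theta$.

**Definition 4.2.** A *flat* of dimension $e$ is a set
$$T=\{\xi\in(\mathbb C^*)^d:\ \xi^{b_i}=\zeta_i\text{ for }e<i\le d\},$$
where $b_1,\dots,b_d$ is a basis of $\mathbb Z^d$ made of vectors of small length, and the $\zeta_i$ are roots of unity of small order. The polynomials $\xi^{b_i}-\zeta_i$ are its *generators*.

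The flat is *resonant* if there is a nonempty $J\subseteq[q]$ such that $\xi^{u_a-u_b}$ is constant on $T$ for all $a,b\in J$, and $\sum_{a\in J}m_a\xi^{u_a}=0$ on $T$.

A monomial that is constant on a flat equals a root of unity of small order there. A resonant flat therefore gives a vanishing sum $\sum_{a\in J}m_a\zeta_a=0$ with roots of unity $\zeta_a$.

A *list* is a sequence $T_1,\dots,T_s$ of flats, with $s$ small and repetitions allowed. It *annihilates* $G$ on $X$ if $Y_1\cdots Y_sG=0$ on $X$ whenever each $Y_i$ is a generator of $T_i$. The empty list annihilates $G$ exactly when $G=0$ on $X$. A list containing the whole torus, which has no generators, annihilates every function.

By division, a polynomial of small degree that vanishes on $T$ is a combination of its generators with multipliers of small degree. So if a list annihilates $G$ on $X$, then
$$A_1\cdots A_sG=0\ \text{ inside }X\quad\text{whenever each $A_i$ has small degree and vanishes on $T_i$.}\tag{4}$$

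**Theorem 4.3** (Structure theorem). *Let $k/2\le m\le k$, let $\tau$ be large, and let $G:\mathbb Z^d\to\mathbb Z$ be tame. If $\ell^mG=0$ on $[-\tau,\tau]^d$, then some list of resonant flats annihilates $G$ on $\Omega(\tau/8^q)$.*

We prove this in Section 5. If $G$ is tame, integer-valued and satisfies (3) with an arbitrary $\beta$, we can apply the theorem to each $(1-\xi_i)G$ and concatenate the lists. Thus, for some large $\tau'<\tau$,
$$\text{one list of resonant flats annihilates every }(1-\xi_i)G\text{ on }\Omega(\tau').\tag{5}$$

### 4.1 Fixing variables

The structure theorem describes the interior of the simplex. The next lemma deals with its boundary.

**Lemma 4.4.** *Let $H\ne0$ be a $(t-1)$-null function of $k$ or $k-1$ variables, with bias $0$. Then there are a set $J\subseteq[q]$ with $|J|\ge2$ and a fixing $H'$ of at most $t/2$ variables with the following properties. Over the alphabet $J$, with $\mu$ conditioned on $J$, the function $H'$ is $\theta$-null, has bias $0$, and is nonzero at an interior type. If $J=[q]$, then $H'=H$.*

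*Proof.* We maintain a nonzero fixing $H'$ that is supported on words over $J$, starting from $H'=H$ and $J=[q]$. If $H'$ is nonzero at an interior type over $J$, we stop.

Otherwise, fixing $\theta$ variables to each letter of $J$ gives the zero function. Perform these fixings one at a time. Let $H''$ be the last nonzero function, and let $a$ be the letter fixed next. Then $H''$ vanishes on all words containing $a$. Continue with $H''$ and $J\setminus\{a\}$.

The process stops at the latest when $|J|=1$, after fixing at most $q^2\theta\le t/2$ variables. The final $H'$ is therefore $\theta$-null with bias $0$. Since it is supported on words over $J$, the same holds for the conditioned distribution. A nonzero function over one letter cannot have bias $0$, so $|J|\ge2$. □

### 4.2 Proof of Theorem 1.2

*Part 1.* Let $G$ be the lattice form of $F$, and let $T_1,\dots,T_s$ be the list in (5). The $m_a$ are positive, so on each $T_i$ some monomial $\xi^{v_i}$, with $v_i$ of the form $u_a-u_b$, equals a root of unity of small order $h_i>1$. Put
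$$A=\prod_i\frac1{h_i}\sum_{j=0}^{h_i-1}\xi^{jv_i}.$$
By (4), $(1-\xi_i)AG=0$ inside $\Omega(\tau')$ for every $i$. Hence $AG$ is constant on $\Omega(0)$. Evaluating $\ell^mAG$ at the origin and using (3) shows that this constant is $\beta$. So $N\beta$ is an integer, where $N=\prod h_i$, and $\log N$ is small.

Let $p\in[k-t,k]$ be prime. Choose $j\in\Delta_{k-p}$ and put $J_p=\{a:F(j+p\mathbf e_a)=1\}$. Multiply (2) by $N$ and reduce modulo $p$. Only the types $\nu=p\mathbf e_a$ survive, and Fermat's little theorem gives
$$N\sum_{a\in J_p}m_a\equiv M\cdot N\beta\pmod p.$$
Thus every prime in $[k-t,k]$ divides the integer $\prod_{J\subseteq[q]}NM(\mu(J)-\beta)$. By Fact 2.4 this integer is zero.

*Part 2.* We first show that there are no resonant flats over $[q]$ or over any sub-alphabet.

The rational linear relations among the $p^j$-th roots of unity are generated by the sums over cosets of the group of $p$-th roots of unity. So the field they generate has a $\mathbb Q$-linear functional that sends $1$ to $1$, one primitive $p$-th root to $-1$, and all other $p^j$-th roots to $0$. Taking tensor products gives, for every $h$, a functional $\phi$ with $\phi(1)=1$ that takes values in $\{-1,0,1\}$ on all $h$-th roots of unity.

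Given a vanishing sum $\sum_{a\in J}m_a\zeta_a=0$, normalize one $\zeta_a$ to be $1$ and apply $\phi$. The result is a nontrivial relation among the $m_a$ with coefficients in $\{-1,0,1\}$. This is impossible for dissociated $\mu$.

Now suppose that $F$ is not constant. For some letters $a,b$, the function $H(\nu)=F(\nu+\mathbf e_a)-F(\nu+\mathbf e_b)$ is nonzero. It is $(t-1)$-null with bias $0$. Take $H'$ from Lemma 4.4, and apply Theorem 4.3 over $J$ to its lattice form. The list must be empty, so $H'$ vanishes at all interior types, a contradiction. □

### 4.3 Proof of Theorem 1.1

Now $q$ is prime, all $m_a$ equal $1$, and $M=q$.

**Lemma 4.5.** *Suppose that a nonempty family of at most $q$ roots of unity has sum zero. Then either*

1. *the ratio of two of them has order greater than $1$ and coprime to $q$, or*
2. *there are exactly $q$ of them, and they form a regular $q$-gon.*

*Proof.* Write the roots as $\omega_a\eta_a$, where the order of $\omega_a$ is a power of $q$ and the order of $\eta_a$ is coprime to $q$. Suppose that the first alternative fails. Then $\omega_a=\omega_b$ implies $\eta_a=\eta_b$. So every $\omega$ that occurs has a nonzero total coefficient in the field $\mathbb K$ generated by the $\eta_a$.

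Cyclotomic polynomials of $q$-power order remain irreducible over $\mathbb K$. The total coefficients are therefore constant on cosets of the group of $q$-th roots of unity. Hence a whole coset occurs, each of its members occurs once, and all the $\eta_a$ are equal. □

Accordingly, each resonant flat is of one of two kinds. On a flat of the *first kind*, some monomial $\xi^{v}$ with $v=u_a-u_b$ equals a root of unity of order $h>1$ coprime to $q$. A flat of the *second kind* is a single point whose coordinates are $q$-th roots of unity.

Given a list, form the following products over its flats of the first kind:
$$A=\prod_i\frac1{h_i}\sum_{j=0}^{h_i-1}\xi^{qjv_i},\qquad U=\prod_i\big(1-\xi^{h_iv_i}\big).\tag{6}$$
In both products the $i$-th factor vanishes on the $i$-th flat. The operator $A$ averages over shifts in $q\mathbb Z^d$. It gives positive weight to the zero shift, and its denominator is coprime to $q$.

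*Proof of Theorem 1.1.* Let $F$ be Boolean and $t$-null, with lattice form $G$. Take the list in (5), and put $P=AG$ and $Y=UG$.

**Quasi-polynomials.** Let $s$ be the number of flats of the second kind in the list. The difference operator $\nabla_i=\xi_i^q-1$ vanishes on these flats and is a multiple of $1-\xi_i$. By (4), every product of $s+1$ of the $\nabla_i$ kills both $P$ and $Y$ inside $\Omega(\tau')$.

By Newton interpolation on overlapping boxes, $P$ and $Y$ agree on $\Omega(\tau'/2)$ with functions $\tilde P$ and $\tilde Y$ that are polynomials of degree at most $s$ on each residue class modulo $q$. The identity $U\tilde P=A\tilde Y$ holds on a large box, and hence everywhere.

Let $r$ be the degree of $\tilde P$, with $r=0$ if $\tilde P=0$. The operator $A$ preserves leading forms on each residue class, so $\deg\tilde Y\le r$.

**The top differences are integers.** Let $\nabla$ be any product of $r$ of the $\nabla_i$, and put $D=\nabla\tilde P$. Both $D$ and $\nabla\tilde Y$ are periodic modulo $q$. Therefore
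$$UD=A\nabla\tilde Y=\nabla\tilde Y,$$
which is integer-valued.

By (3), $\ell^mD$ is the constant $q^m\beta_r$, where $\beta_0=\beta$ and $\beta_r=0$ for $r>0$. Note that $\beta_r\in\mathbb Z[1/q]$. Expand $D$ in the characters $x\mapsto\chi^x$ of $\mathbb Z_q^d$. Its constant coefficient is $\beta_r$, and every other character that occurs satisfies $\ell(\chi)=0$.

For such a character, the $q$ numbers $\chi^{u_a}$ are distinct $q$-th roots of unity. So $U(\chi)$ is a product of numbers $1-\omega$, with $\omega$ a primitive $q$-th root of unity. Each of these divides $q$ in $\mathbb Z[\omega]$. Since $UD$ is integer-valued, Fourier inversion shows that the values of $D$ lie in $\mathbb Z[\omega][1/q]$.

On the other hand, $P=AG$, so the values of $D$ are rational with denominators coprime to $q$. Hence they are integers.

**The interior.** Suppose that $r\ge1$. Tripling every step of $\nabla$ multiplies $D$ by $3^r$. Since $0\le P\le1$, we get $3^r|D|\le2^r$, and so $D=0$. This holds for every $\nabla$, contradicting the definition of $r$.

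Thus $r=0$, and $\tilde P$ is periodic with values in $\{0,1\}$. Each value $P(x)$ is an average of zeros and ones in which $G(x)$ has positive weight. It follows that $G=\tilde P$ on $\Omega(0)$.

The character expansion also gives $\ell\tilde P=q\beta$. So $\tilde P$ defines a Boolean function $F_0$ on $\Delta_k$ that is periodic modulo $q$, is $(k-1)$-null with bias $\beta$, and agrees with $F$ at all interior types.

**The boundary.** The function $H=F-F_0$ is $t$-null with bias $0$. On each residue class modulo $q$ it is either nonnegative or nonpositive.

Suppose that $H\ne0$, and take $J$ and $H'$ from Lemma 4.4. Since $H$ vanishes at interior types, $|J|<q$. Apply Theorem 4.3 over $J$ to the lattice form $G'$ of $H'$. By Lemma 4.5, all flats in the list are of the first kind. The corresponding average in (6) therefore kills $G'$ on $\Omega(0)$. The values being averaged lie in one residue class, so they cannot cancel. Hence $G'=0$ on $\Omega(0)$, contradicting Lemma 4.4.

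We conclude that $F=F_0$. □

## 5 Proof of the structure theorem

### 5.1 Local recurrences

The first lemma lets us apply many recurrences in succession without losing tameness.

**Lemma 5.1.** *Let $G$ be tame on $\mathbb Z^d$. Suppose that $AG=0$ on $X$, where $A\neq0$ is a complex Laurent polynomial of small degree in $\xi_1,\dots,\xi_e$. Then some sign polynomial in the same variables kills $G$ inside $X$.*

*Proof.* For $e=0$, take the polynomial $1$. Otherwise, after a small translation, assume that the exponents of $A$ lie in $[0,N_0]^e$. Let $I=\{0,\dots,N-1\}^e$, where $N>N_0$ is small and will be chosen below.

Consider the patterns $(G(x+u))_{u\in I}$ with $x+I\subseteq X$. They satisfy the $(N-N_0)^e$ independent equations given by the translates of $A$. So they span a space of dimension at most $eN_0N^{e-1}$. Choose a basis consisting of patterns.

For each of the $2^{N^e}$ subsets of $I$, record the sum of each basis pattern over that subset. Each sum is a cyclotomic integer with all conjugates bounded by $Z=k\exp(\sigma)$. There are at most $(5Z)^{2h}$ such integers, because two different ones differ by at least $1$ in some embedding.

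If $N\log2>2eN_0h\log(5Z)$, then two subsets have the same record. The difference of their indicator vectors is the required sign polynomial. □

The next lemma is the analytic core of the proof. It assumes no bound on $g$ and no regularity of the weight $\gamma$. The second point matters because the weights in the induction oscillate.

**Lemma 5.2.** *Let $V\ge\max(200,\log K)$ and $K\ge V^{16}$. Let $\gamma:\mathbb Z^e\to\mathbb C$ be supported in $B(K)$, with $1\le|\gamma|\le\exp(KV)$ on its support. Let $g:\mathbb Z^e\to\mathbb C$ be nonzero somewhere on that support. Suppose that*
$$\sum_z\gamma(z)Q(z)g(z+j)=0$$
*for all $|j|\le K/V$ and all polynomials $Q$ of degree at most $K/V$.*

*Then there are a point $y\in B(2K)$ with $g(y)\ne0$ and a finitely supported function $v$ such that*
$$v(0)=1,\qquad|v(u)|\le\exp(1-|u|/V^3),$$
*and $\sum_uv(u)g(x+u)=0$ whenever $|x-y|\le K/V^{15}$.*

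*Proof.* Put $\kappa=4V^3/K$ and $r=K/V^{15}$. Choose $y\in\operatorname{supp}g$ and $z_0\in\operatorname{supp}\gamma$ to maximize
$$\log|\gamma(z_0)|-\kappa|y-z_0|^2.$$
The supports meet, so the maximum is nonnegative. Hence $|y-z_0|\le K/2V$. Put $\lambda=2\kappa(y-z_0)$, so that $|\lambda|\le4V^2$, and put $b(u)=\gamma(z_0+u)/\gamma(z_0)$.

Maximality says that
$$|b(u)|\le\exp\big(\langle\lambda,w-u\rangle+\kappa|w-u|^2\big)\quad\text{whenever }g(y+w)\ne0.\tag{7}$$
The hypothesis gives
$$\sum_ub(u)Q(u)g(y+x+u)=0\quad\text{for }|x|\le r,\ \deg Q\le K/V.\tag{8}$$

Let $\mathcal U$ be the set of all $u\in\operatorname{supp}b$ such that $g(y+x+u)\ne0$ for some $|x|\le r$. Then $0\in\mathcal U\subseteq B(2K)$, and only points of $\mathcal U$ contribute to (8). For $u\in\mathcal U$ with such an $x$, apply (7) with $(w,u)$ replaced in turn by $(x+u,u)$, $(0,u)$ and $(x+u,0)$. This gives
$$|b(u)|\le\exp(5V^2r),\qquad |b(u)|\le\exp\big(\kappa|u|^2-\langle\lambda,u\rangle\big),\qquad\langle\lambda,u\rangle\ge-4V^2r-\kappa(|u|+r)^2.\tag{9}$$

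We first cancel the linear term in the exponent. Let $N=\lceil20K/V^{13}\rceil$ and $Q_0(u)=(1+\langle\lambda,u\rangle/N)^N$. We claim that
$$|b(u)Q_0(u)|\le\exp(|u|/V^3)\quad\text{for }u\in\mathcal U.\tag{10}$$

If $|u|\le K/V^8$, the third inequality in (9) gives $\langle\lambda,u\rangle\ge-N$. So $0\le Q_0(u)\le\exp\langle\lambda,u\rangle$. The second inequality then bounds the product by $\exp(\kappa|u|^2)\le\exp(4|u|/V^5)$.

If $|u|>K/V^8$, we use the first inequality together with $|Q_0(u)|\le K^{2N}$. These bound the product by $\exp(47K/V^{12})\le\exp(K/V^{11})$. This proves (10).

Next we introduce decay. For odd $n$, the function $S_n(s)=\sin(n\arcsin s)/(ns)$ is an even polynomial of degree $n-1$. It satisfies $S_n(0)=1$ and $|S_n(s)|\le\min(1,1/ns)$ for $0<s\le1$. Choose an integer $I$ with $36K/V^3\le3^I<108K/V^3$, and put
$$S=\prod_{i=1}^IS_{3^i}^{\,3^{I-i}}.$$
Then $|S(s)|\le\exp(1-3^Is/9)$ on $[0,1]$. This is trivial for $s<3^{1-I}$. For larger $s$ it follows from the factor with $3\le3^is<9$.

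The polynomial $Q_1(u)=S(|u|/2K)$ thus has degree at most $I3^I\le108K/V^2$. It equals $1$ at the origin, and it is bounded by $\exp(1-2|u|/V^3)$ on $B(2K)$.

Since $\deg Q_0Q_1\le K/V$, equations (8) and (10) show that $v=\mathbf 1_{\mathcal U}\,b\,Q_0Q_1$ has the required properties. □

**Lemma 5.3.** *Let $g$ be tame on $\mathbb Z^e$, where $e\ge1$, and let $V\ge1$ be small. Suppose that $v(0)=1$, that $|v(u)|\le\exp(1-|u|/V)$, and that $\sum_uv(u)g(x+u)=0$ for all $x\in X$. Then some sign polynomial kills $g$ inside $X$.*

*Proof.* Choose an integer $\rho=O(V)$ such that $\sum_{u\in\rho\mathbb Z^e\setminus\{0\}}|v(u)|\le1/2$. Let $N$ be a small multiple of $\rho$ with
$$N>2Vh(3\rho)^e(\sigma+2\log k).$$
Put $I=\mathbb Z^e\cap[-2N,2N]^e$ and $\Gamma=\rho\mathbb Z^e\cap[-N,N]^e$. Then $|\Gamma|\ge|I|/(3\rho)^e$.

Take any $|I|$ points $x_i$ with $x_i+I\subseteq X$, and form the square matrix $Z=(g(x_i+u))_{i,\,u\in I}$. Let $E$ be the identity matrix with the column of each $p\in\Gamma$ replaced by $(v(u-p))_{u\in I}$. The eigenvalues of its $\Gamma\times\Gamma$ block lie within $1/2$ of $1$. Hence $|\det E|\ge2^{-|I|}$.

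By the convolution equation, each entry of $ZE$ in a column $p\in\Gamma$ has absolute value at most
$$\exp(\sigma)\sum_{|u|>N}|v(u)|\le k\exp(\sigma-N/2V).$$
It follows that
$$|\det Z|\le\big(k^2\exp(\sigma)\big)^{|I|}\exp(-|\Gamma|N/2V).$$
Every conjugate of the algebraic integer $\det Z$ is bounded by $(k^2\exp(\sigma))^{|I|}$. By the choice of $N$, its norm has absolute value less than $1$. So $\det Z=0$.

Thus the patterns of $g$ on translates of $I$ within $X$ do not span $\mathbb C^I$. Some nonzero polynomial supported in $I$ therefore kills $g$ inside $X$, and Lemma 5.1 completes the proof. □

### 5.2 A global recurrence

Lemma 5.2 needs the supports of $g$ and $\gamma$ to meet. We must therefore rule out large holes in the support of a power of a polynomial.

**Lemma 5.4.** *Let $L\ne0$ be a tame Laurent polynomial in $e\le d$ variables. Let $k/2\le m\le2k$, and let $R$ be large. Then every point $x\in m\mathcal N(L)$ is within distance $R$ of an exponent of $L^m$.*

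*Proof.* Put $H=\max(1,\deg L)$ and $\varepsilon=R/8kH$. Write $x/m$ as a convex combination of at most $e+1$ exponents of $L$, and round the weights. This gives a small integer $m_0$ and a lattice point $x_0\in m_0\mathcal N(L)$ with $|x_0/m_0-x/m|\le\varepsilon H$.

Apply Lemma 2.3 to $\varphi=\xi^{-x_0}L^{m_0}$. For some small $a$, the number $\alpha=\mathrm{CT}(\varphi^a)$ is nonzero. The logarithm of the absolute value of its norm is small. By Fact 2.4, there is a prime $p$ that does not divide this norm and for which $m'=pam_0$ lies in $[m,(1+\varepsilon)m]$. Then
$$\mathrm{CT}(\varphi^{ap})\equiv\alpha^p\not\equiv0\pmod p.$$
So $pax_0$ is an exponent of $L^{m'}$, and it lies within $3\varepsilon mH$ of $x$. Since $L^{m'}=L^mL^{m'-m}$, it also lies within $\varepsilon mH$ of an exponent of $L^m$. Finally, $4\varepsilon mH\le R$. □

**Proposition 5.5.** *Let $L\neq0$ be a tame Laurent polynomial in $e$ variables, where $1\le e\le d$, and let $g$ be tame on $\mathbb Z^e$. Let $k/2\le m\le k$, let $R$ be large, and let $S\subseteq\mathbb Z^e$ be a set on which $|j|/k$ is small. If $L^mg=0$ on $S+B(R)$, then some sign polynomial kills $g$ on $S+m\mathcal N(L)+B(R/4)$.*

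*Proof.* Put $H=\max(1,\deg L)$ and $R_0=\lfloor R/20H\rfloor$. Let $\gamma$ be the coefficient function of $L^{m+R_0}$. For $\deg Q\le R_0$, the product rule gives
$$\sum_z\gamma(z)Q(z)\xi^z=Q(\xi_1\partial_1,\dots,\xi_e\partial_e)L^{m+R_0}=L^mB_Q,\qquad\deg B_Q\le R/20.\tag{11}$$

The nonzero values of $\gamma$ are algebraic integers of small degree, with all conjugates at most $\exp(k\sigma_1)$ for some small $\sigma_1$. Taking norms bounds them from below by $\exp(-k\sigma_2)$ for some small $\sigma_2$. After rescaling $\gamma$, we can therefore choose $K\ge k$ and $V$ that satisfy the conditions on $K$, $V$ and $\gamma$ in Lemma 5.2, with $K/k$ and $V$ small and $K/V\le R_0$. Put
$$r=K/V^{15},\qquad X=S+m\mathcal N(L)+B(R/3).$$

Suppose that $g'=A'g$, where $\deg A'\le R/20$, and that $g'(x)\ne0$ for some $x\in X$. By Lemma 5.4 there is $z\in\operatorname{supp}\gamma$ such that $x-z$ is within $R/2$ of $S$. By (11), Lemma 5.2 applies to $g'(\,\cdot+x-z)$. It gives a point $y$ with $g'(y)\ne0$, and a convolution equation for $g'$ on $y+B(r)$. Moreover, $|y|/k$ is small.

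Neither $r$ nor the bound on $|y|$ depends on $A'$. Since $r$ is large, there is a small $\Lambda$ such that at most $\Lambda$ points obeying this bound can have mutual distances greater than $r/4$.

Start with $g_0=g$. If $g_{i-1}$ does not vanish on $X$, take the point $y_i$ and the convolution equation just found. Let $A_i$ be the sign polynomial given by Lemma 5.3, and put $g_i=A_ig_{i-1}$.

For $i\le\Lambda+1$, all the $g_i$ are tame with the same parameter $\sigma+(\Lambda+1)\log k$. So a single small number bounds the degrees of all the $A_i$ and all the margins lost in Lemma 5.3. In particular, the total degree of the $A_i$ is small.

Thus $g_i$ vanishes on $y_i+B(r/2)$, and every later function vanishes on $y_i+B(r/4)$. Since $g_{i-1}(y_i)\ne0$, the points $y_i$ have mutual distances greater than $r/4$. The process therefore stops within $\Lambda$ steps.

The product of the $A_i$ is nonzero, has small degree, and kills $g$ on $X$. Now apply Lemma 5.1. □

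### 5.3 From recurrences to differences

A *difference product* is a product of a small number of binomials $1-\xi^u$, where each $u$ is nonzero and has small length. The empty product is allowed.

**Lemma 5.6.** *Under the hypotheses of Lemma 5.1, some difference product in $\xi_1,\dots,\xi_e$ kills $G$ inside $X$.*

*Proof.* We use induction on $e$. For $e=0$ the empty product works. For $e\ge1$, Lemma 5.1 lets us assume that $A$ is a sign polynomial with nonnegative exponents. Let $N\ge2$ be a small bound on both its degree and its number of terms.

Choose a set $\mathcal P$ of $N+1$ small primes greater than $2N^2$, and choose a small integer $n$ with $2^n>\exp(\sigma)$. For $p\in\mathcal P$, put
$$A_p=A(\xi_1^p,\dots,\xi_e^p)^n.$$
Since $A(\xi^p)\equiv A^p\pmod p$, the polynomial $A_p$ is congruent modulo $p^n$ to a multiple of $A$. So inside $X$ the values of $A_pG$ are divisible by $p^n$. Their conjugates are bounded by $N^n\exp(\sigma)<p^n$. Hence $A_pG=0$ inside $X$.

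Let $D$ be the greatest common divisor of $A$ and all the $A_p$. Let $Y$ be an irreducible complex factor of $D$ that is not a monomial. We show that $Y$ divides a binomial $1-\xi^u$.

Suppose first that the exponents of $Y$ are not collinear. Then two of their differences have a nonzero $2\times2$ minor of absolute value at most $2N^2$, so these differences are independent modulo $p\in\mathcal P$. Multiplying the variables by $p$-th roots of unity then gives at least $p^2$ non-proportional copies of $Y$. All of them divide $A(\xi^p)$, whose degree is at most $pN$. This is impossible.

So, up to a unit of the Laurent ring, $Y=\xi^u-\alpha$ with $u$ primitive. Since $Y$ divides $A(\xi^p)$, the polynomial $A$ vanishes on $\{\xi^u=\alpha^p\}$ for every $p\in\mathcal P$. As $A$ has at most $N$ irreducible factors, $\alpha^p=\alpha^{p'}$ for two different primes in $\mathcal P$. Thus $Y$ divides $1-\xi^{(p-p')u}$. It follows that $D$ divides a difference product $\Phi$ in the Laurent ring.

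A generic linear combination of the $A_p/D$ is coprime to $A/D$. These two polynomials generate an ideal containing a nonzero polynomial $A^*$ in $\xi_1,\dots,\xi_{e-1}$. We may take their resultant in $\xi_e$, or one of the two if it does not involve $\xi_e$. Both $A^*$ and the multipliers expressing it have small degree.

Therefore $A^*$ kills the tame function $\Phi G$ inside $X$. Apply the induction hypothesis to $\Phi G$. □

### 5.4 Induction on the dimension

For a flat $T$ as in Definition 4.2, call $\xi^{b_1},\dots,\xi^{b_e}$ its *free variables*. Passing to the basis $b_1,\dots,b_d$ changes lengths by small factors. So Lemmas 5.1 and 5.6 apply to these variables.

**Proposition 5.7.** *Let $T$ be a non-resonant flat. Let $G$ be tame, let $k/2\le m\le k$, and let $\tau$ be large. Suppose that $\ell^mG=0$ on $[-\tau,\tau]^d$, and that a list of $s\ge1$ copies of $T$ annihilates $G$ on $\Omega(\tau)$. Then a difference product in the free variables of $T$ kills $G$ on $\Omega(\tau/2)$.*

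*Proof.* We begin with the following claim.

*Claim.* If $s=1$ and $\eta\le\tau$ is large, then a sign polynomial in the free variables kills $G$ on $\Omega(\tau-\eta)$.

For $x=\sum x_ib_i$, put $\pi(x)=(x_1,\dots,x_e)$ and $\chi(x)=\prod_{i>e}\zeta_i^{x_i}$. On $\Omega(\tau)$, the function $G/\chi$ is invariant under the steps $b_i$ with $i>e$. Two lattice points with the same image under $\pi$ are joined by a path of such steps that stays within a small distance of the segment between them. By convexity,
$$G=\chi\cdot(g\circ\pi)\quad\text{on }\Omega(\tau-\eta/2)$$
for some tame $g$ on $\mathbb Z^e$, which we extend by zero.

Put $L=\sum_am_a\chi(u_a)\xi^{\pi(u_a)}$. For $\|j\|_\infty\le\tau-\eta/2$ we have
$$0=(\ell^mG)(j)=\chi(j)\,(L^mg)(\pi j).$$
Since $T$ is not resonant, no group of terms of $L$ with a common exponent cancels. So $\mathcal N(L)=\pi(\Pi)$.

If $e=0$, then $L$ is a nonzero constant and $g=0$. Otherwise, let $S$ be the image under $\pi$ of the lattice points with $\|j\|_\infty\le\tau-\eta$. Lifting along $b_1,\dots,b_e$ shows that $L^mg=0$ on $S+B(R)$ for some large $R$. Proposition 5.5 gives a sign polynomial that kills $g$ on $\pi(\Omega(\tau-\eta))$. Written in the free variables, it kills $G$ on $\Omega(\tau-\eta)$. This proves the claim.

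For general $s$, list the monomials of degree less than $s$ in the generators of $T$ as $Y_1,\dots,Y_\Lambda$, in order of decreasing degree. Then $\Lambda$ is small and $Y_\Lambda=1$. Put $\eta=\tau/8\Lambda$.

We construct sign polynomials $A_i$ in the free variables such that $A_1\cdots A_iYG=0$ on $\Omega(\tau-2i\eta)$ whenever $Y$ is one of $Y_1,\dots,Y_i$ or is a monomial of degree $s$. For $i=0$ this is the hypothesis.

Given $A_1,\dots,A_i$, let $G'=A_1\cdots A_iY_{i+1}G$. Every generator of $T$ kills $G'$ on $\Omega(\tau-2i\eta)$. Also, $\ell^mG'=0$ on the box of radius $\tau-(2i+1)\eta$. The claim now gives $A_{i+1}$.

All the functions $G'$ are tame with the same parameter $\sigma+s+\Lambda\log k$. So a single small number bounds the degrees of all the $A_i$, and their total degree is negligible compared with $\eta$.

At the end, $A_1\cdots A_\Lambda G=0$ on $\Omega(3\tau/4)$. Lemma 5.6 completes the proof. □

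*Proof of Theorem 4.3.* Put $\tau_e=\tau/8^{d-e}$. For $e=d,d-1,\dots,-1$ we construct a list that annihilates $G$ on $\Omega(\tau_e)$ and whose non-resonant members have dimension at most $e$. For $e=d$, take the whole torus. The case $e=-1$ is the theorem.

Given the list for $e\ge0$, let $T$ be a non-resonant member of dimension $e$. No member $T'\ne T$ contains $T$. For non-resonant $T'$ this follows from the dimensions. For resonant $T'$, containment would make $T$ resonant.

So each $T'\ne T$ has a generator $\xi^b-\zeta'$ that does not vanish identically on $T$. Let $h$ be a small common multiple of the orders of $\zeta'$ and of the roots of unity defining $T$. Put
$$B_{T'}=\begin{cases}\xi^{hb}-1&\text{if $\xi^b$ is not constant on $T$},\\[2pt](\xi^{hb}-1)/(\xi^b-\zeta)&\text{if $\xi^b=\zeta$ on $T$}.\end{cases}$$
This polynomial vanishes on $T'$, and its coefficients lie in the ring generated by the roots of unity defining $T$. Let $B_*$ be the product of the $B_{T'}$ over all members $T'\ne T$, with multiplicity.

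The function $B_*G$ is tame. By (4), it satisfies the hypotheses of Proposition 5.7 with $\tau_e/2$ in place of $\tau$. So for some difference product $\Phi$ in the free variables, the polynomial $C_T=\Phi B_*$ kills $G$ on $\Omega(\tau_e/4)$.

Up to a unit, the restriction of $C_T$ to $T$ is a product of a small number of factors $\xi^u-\alpha$. Here $u$ is a primitive vector of small length in the span of $b_1,\dots,b_e$, and $\alpha$ is a root of unity of small order. Each factor, together with the generators of $T$, defines a flat of dimension $e-1$. Replace every copy of $T$ by the list of these flats, with multiplicity. When $e=0$, this simply deletes $T$.

Do this for all such $T$. Each $C_T$ is computed from the old list, so the bounds are uniform.

Consider a product of generators, one from each flat replacing a copy of $T$. Either it contains a generator of $T$, or it is the product of all the factors $\xi^u-\alpha$. In both cases it is a multiple of $C_T$ plus a polynomial vanishing on $T$, with all degrees small.

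Hence every product of generators for the new list is a sum of multiples of the $C_T$ and of products as in (4) for the old list. It kills $G$ inside $\Omega(\tau_e/4)$, and so on $\Omega(\tau_{e-1})$. □

## 6 On the nullity of functions taking three values

For bits, it is conjectured that non-linear symmetric Boolean functions have bounded minimal degree [MOS04]. Shpilka and Tal [ST10] reduced this conjecture to a statement about functions with values in $\{-1,0,1\}$. We now show that over three or more letters, such functions can have polynomially large minimal degree under every rational distribution.

*Proof of Theorem 1.3.* Suppose that $\mu(J_1)=\mu(J_2)$ with $J_1\ne J_2$. Then $\phi=\mathbf 1_{J_1}-\mathbf 1_{J_2}$ is nonzero and has mean zero. So $\prod_i\phi(w_i)$ has minimal degree $k$.

For dissociated $\mu$, the upper bound is part 2 of Theorem 1.2. The lower bound is trivial for $q=2$, so let $q\ge3$.

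For each Boolean $F$ on $\Delta_k$, record the left-hand sides of (2) with $s=t$. There are at least $2^{k^d/d!}$ functions and at most $(M^k+1)^{(t+1)^d}$ records. If $t=\lfloor\varepsilon k^{1-1/d}\rfloor$ for a suitable $\varepsilon=\varepsilon(\mu)>0$, then two functions have the same record.

Their difference is nonzero and takes values in $\{-1,0,1\}$. All its fixings of $t$ variables have bias $0$, and by averaging so do all fixings of fewer variables. It is therefore nonconstant and $t$-null. □

In particular, the constant in Theorem 1.2 must satisfy $c(q)\le1/(q-1)$. It remains open whether $1-1/(q-1)$ is the true exponent in Theorem 1.3.

## A Proof of Lemma 2.3

Let $\mathbb T$ be the unit torus in $(\mathbb C^*)^e$. For $z$ near $0$, put
$$\Psi(z)=\sum_{a\ge1}\mathrm{CT}(\varphi^a)\frac{z^a}{a}=-\frac1{(2\pi i)^e}\int_{\mathbb T}\log(1-z\varphi)\,\frac{d\xi_1}{\xi_1}\wedge\dots\wedge\frac{d\xi_e}{\xi_e}.\tag{12}$$
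By Theorem 2.2, $\Psi\ne0$. We must bound its order of vanishing at $0$.

**A differential equation.** We use the counting argument of [Lip88]. Write
$$\rho=\frac1{\xi_1\cdots\xi_e(1-z\varphi)}$$
as a quotient $A/B$ of polynomials of degree $O(H)$. There are $\binom{N+e+2}{e+2}$ expressions $z^i\partial_z^j\partial_\xi^\alpha\rho$ with $i+j+\|\alpha\|_1\le N$. Each is $B^{-N-1}$ times a polynomial of degree $O(NH)$ in $e+1$ variables. So for some $N=O(H^{e+1})$, a nonzero operator $\sum_\alpha L_\alpha(z,\partial_z)\partial_\xi^\alpha$ of this form kills $\rho$.

Choose $\alpha$ with $L_\alpha\ne0$ and $\|\alpha\|_1$ minimal. Multiply the equation by $\xi^\alpha$ and integrate over $\mathbb T$. Integration by parts removes all the other terms, leaving $L_\alpha(1+z\Psi')=0$. Hence $\partial_z^{N+1}L_\alpha z\partial_z$ kills $\Psi$.

It follows that $\Psi$ continues analytically along all paths avoiding a set $\Sigma\ni0$ of at most $N+1$ points. Its branches span a space of dimension $r\le2N+2$.

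The conjugates of the coefficients of $\Psi$, and the common denominators of its first $a$ coefficients, grow at most exponentially. So $\Psi$ is a $G$-function. By the theorems of Chudnovsky and Katz (see [DGS94]), the minimal differential operator of a $G$-function has only regular singularities, with rational exponents. Thus, in a local parameter $x$ at any point of $\Sigma\cup\{\infty\}$, every branch is a finite sum of terms $x^\lambda(\log x)^j$ times a convergent power series, with $\lambda\in\mathbb Q$.

**No negative power of $x$ occurs.** It suffices to show that each branch is $O(|\log x|^{e+1})$ as $x\to0$ along a ray. The implied constants in this step may depend on $\varphi$ and on the branch.

The spaces $\mathcal Y_z=\{\xi\in(\mathbb C^*)^e:z\varphi(\xi)\ne1\}$ form a locally trivial fibration outside a finite set of values of $z$ [Ver76]. Along a path avoiding this set, the continuation of $\Psi$ is given by (12), with the torus and the logarithm transported continuously.

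By Hardt's triviality theorem [BCR98], the fibration is semialgebraically trivial over the last part of the ray. At one point of that part, replace the transported map $\mathbb T\to\mathcal Y_z$ by a homotopic real polynomial map. Transporting this map gives a continuous semialgebraic family $\Gamma_z:\mathbb T\to\mathcal Y_z$. We use three standard finiteness properties of such families [BCR98].

- The maxima of $|\xi_i|^{\pm1}$ and $|1-z\varphi|^{\pm1}$ on $\Gamma_z$ are semialgebraic functions of $|x|$. So their logarithms are $O(|\log x|)$.
- The preimage of each quadrant under $1-z\varphi$ has finitely many components in the parameter space of the family. So the continuous argument of $1-z\varphi$ is bounded.
- Expand the form in (12) using $d\xi_i/\xi_i=d\log|\xi_i|+i\,d\arg\xi_i$. Each term is, up to a constant, the pullback of the volume form on a product of circles and of intervals of length $O(|\log x|)$. The map involved is semialgebraic before taking logarithms, so almost all its fibres are finite and of uniformly bounded size. By the area formula, the form has total mass $O(|\log x|^e)$ on $\Gamma_z$.

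Together these give the required bound.

**The Wronskian.** Choose a basis of branches that includes $\Psi$, and let $\mathcal W$ be its Wronskian. Analytic continuation multiplies $\mathcal W$ by constants, and the singularities are regular. So $d\mathcal W/\mathcal W$ is a rational form whose residues are the orders of $\mathcal W$. These orders sum to zero over the Riemann sphere.

The order is nonnegative outside $\Sigma$. By the previous step, it is also nonnegative at infinity, and it is at least $-\binom r2$ at each point of $\Sigma$. At the origin it is at least $\operatorname{ord}_0\Psi-\binom r2$. Therefore
$$\operatorname{ord}_0\Psi\le|\Sigma|\binom r2=O(H^{3e+3}),$$
with an implied constant depending only on $e$. □
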